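# Safe Linear Stochastic Bandits without an Exploration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe linear stochastic bandits in which the safety threshold equals the expected reward of the baseline arm. At each stage, the probability of playing an arm worse than the baseline must be at most $\delta$. Existing stagewise-safe algorithms need a threshold strictly below the baseline reward and a known bound on the reward parameter. We show that neither is needed when the arms form an ellipsoid in $\mathbb R^d$. If the baseline is bounded away from the boundary, the minimax expected regret after $T$ stages is $\Theta(d\sqrt T+\sqrt{dT/\delta})$. Safety then costs only a constant factor exactly when $\delta=\Omega(1/d)$. For an arbitrary baseline, the same rate holds up to a factor $O(\sqrt{\log d})$. On a cone, by contrast, every safe policy has worst-case regret $\Omega(d\sqrt{T/\delta})$.

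## 1 Introduction

We ask how quickly a linear bandit can be learned when no shortfall from a baseline counts as safe. In the framework of Khezeli and Bitar (2020), the learner knows an arm with expected reward at least $b_0$. At each stage $t$, it must keep its expected reward above a threshold $b$ with probability $1-\delta_t$. Those authors call $b_0-b$ the exploration budget. They treat a positive budget, together with a known bound $S$ on the reward parameter, as a prerequisite for safe exploration. Their constraint contains a second resource, however: the risk $\delta_t$, which is granted afresh at every stage. Their algorithm spends it only on estimation error. We determine what can be learned from risk alone.

The question is natural in the clinical trials that motivate the framework. A positive budget allows a patient to be given a slightly inferior treatment with certainty. With zero budget, every patient is promised a treatment at least as good as the standard of care, with probability $1-\delta$. The obvious way to keep this promise is to experiment on a random $\delta$-fraction of the patients. That slows learning by a factor $1/\delta$ and suggests a regret of order $d\sqrt{T/\delta}$. We show that this price is unavoidable on some convex sets, but that ellipsoids allow a much smaller one.

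### 1.1 Contributions

We propose the *Compounding Exploration and Greedy Exploitation* (CEGE) algorithm. It uses rare experiments only to find a direction that is very weakly correlated with the reward parameter. It then repeatedly doubles its evidence. Each doubling makes the next experiments exponentially less likely to do harm, so they can be run exponentially more often. The algorithm is safe for every reward parameter in $\mathbb R^d$, and it is told neither $S$ nor $b_0$.

Let $h\in[0,1]$ be the depth of the baseline in the ellipsoid, with $h=0$ on the boundary and $h=1$ at the center. Let $\sigma$ be the noise level, and put

$$\ell=1+\log\min\{d,\ 1/\delta,\ 1/h\}.\tag{1}$$

We prove that, for large $T$ and up to absolute constants, the minimax regret lies between

$$\sigma\sqrt{(\ell d^2+d/\delta)\,T}\qquad\text{and}\qquad\sigma\sqrt{\ell\,(d^2+d/\delta)\,T}.$$

The bounds match whenever $h$ is bounded below or $\delta\ge1/d$. In the remaining case we leave a gap of at most $\sqrt{1+\log d}$. We also show that risk levels decaying as $t^{-p}$, with $0<p<1$, give minimax regret $\Theta(T^{(1+p)/2})$, and that summable risk levels force linear regret.

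### 1.2 Related Literature

Without constraints, the minimax regret on an ellipsoid is of order $\sigma d\sqrt T$ (Rusmevichientong and Tsitsiklis 2010; Zhang, Hadiji, and Combes 2025). The latter paper estimates the scale of the problem, explores, and then commits. We follow that outline, using horizon-dependent confidence levels in the spirit of Audibert and Bubeck (2009).

Under stagewise safety, the SEGE algorithm of Khezeli and Bitar (2020) has regret $O(\sqrt T\log T)$. It perturbs a safe arm in a random direction, an idea that we retain. Its perturbations are proportional to $(b_0-b)/S$, so they vanish in our setting. Moradipari, Thrampoulidis, and Alizadeh (2020) obtain regret $O(d\sqrt T\log T)$ on convex sets, plus a term polynomial in the inverse budget. For a separate linear cost with safety gap $\varepsilon$, Pacchiano, Ghavamzadeh, and Bartlett (2025) prove an upper bound $\widetilde O(d\sqrt T/\varepsilon)$ and a lower bound of order $\max\{d\sqrt T,\varepsilon^{-2}\}$. All of these upper bounds diverge as the budget vanishes. The two later papers guarantee safety at all stages simultaneously, a stronger requirement that we discuss in Section 3.2. Conservative bandits (Wu et al. 2016; Kazerouni et al. 2017) constrain cumulative reward and also need a positive budget.

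Our method has relatives in Bayesian incentivized exploration. Mansour, Slivkins, and Syrgkanis (2015) hide an experiment at a random position in a block of stages. Sellke and Slivkins (2021) let exploration probabilities grow exponentially, and Schiffer and Sellke (2025) amplify small amounts of exploration on the Euclidean ball. Their constraints concern expectations under a prior, whereas ours must hold for each parameter. Raising a correlation from $d^{-1/2}$ to a constant, and bounding its growth by a recursion, also appear in the analysis of ridge bandits by Rajaraman et al. (2024).

### 1.3 Organization

Section 2 fixes notation and Section 3 states the problem. Section 4 describes the CEGE algorithm. Section 5 gives its guarantees, and Section 6 gives the lower bounds. The proofs are in the Appendices.

## 2 Notation

We write $\langle x,y\rangle$ and $\|x\|$ for the Euclidean inner product and norm, and $\|x\|_H=\sqrt{x^\top Hx}$. The relation $A\lesssim B$ means that $A\le CB$ for an absolute constant $C$. A random variable $\eta$ has *proxy* $\tau^2$ if $\mathbb E e^{s\eta}\le e^{s^2\tau^2/2}$ for all real $s$. In that case $\mathbb E\eta^2\le\tau^2$ and $\mathbb P(\eta>u)\le e^{-u^2/(2\tau^2)}$ for $u>0$.

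## 3 Problem Formulation

### 3.1 Linear Bandit Model

Let $d\ge2$. The set of arms is the ellipsoid $\mathcal X=\{\bar x+H^{1/2}x:\|x\|\le1\}$, where $H$ is positive definite. At stage $t$ the learner plays $X_t\in\mathcal X$ and observes

$$Y_t=\langle X_t,\theta^*\rangle+\eta_t,$$

where $\theta^*\in\mathbb R^d$ is unknown.

**Assumption 1.** The noise variables $\eta_t$ are independent and have a known proxy $\sigma^2>0$.

**Admissible Policies and Regret.** A policy selects $X_t$ using past observations and external randomness that is independent of the noise. The *gap* of an arm $X$ is $\max_{X'\in\mathcal X}\langle X'-X,\theta^*\rangle$. The expected regret $R_T$ is the expected sum of the gaps of $X_1,\dots,X_T$.

### 3.2 Safe Linear Bandit Model with Zero Budget

The learner is given a baseline arm $X_0\in\mathcal X$, whose unknown gap we denote by $\Delta$. The *advantage* of an arm $X$ is $\langle X-X_0,\theta^*\rangle$. An arm is *harmful* if its advantage is negative.

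**Definition 1 (Zero-Budget Safety).** A policy is *$\delta_t$-safe at stage $t$* if

$$\mathbb P\big(\langle X_t,\theta^*\rangle\ge\langle X_0,\theta^*\rangle\big)\ge1-\delta_t.$$

This implies the constraint of Khezeli and Bitar for every threshold $b\le b_0$, including $b=b_0$. Unless stated otherwise, $\delta_t=\delta\in(0,1/4]$ for all $t$.

We identify the arm $\bar x+H^{1/2}x$ with the point $x$ of the unit ball, and put $\theta=H^{1/2}\theta^*$. Then $\|\theta\|=\|\theta^*\|_H$, and the advantage of $x$ is $\langle x-x_0,\theta\rangle$. Write the baseline as $x_0=(1-h)\nu$, where $\|\nu\|=1$ and $h\in[0,1]$. This defines the depth $h$. Decomposing $\theta=\alpha\nu+\theta_\perp$ with $\theta_\perp\perp\nu$, we have

$$\Delta=\|\theta\|-(1-h)\alpha.$$

**Relationship to Simultaneous Safety.** It matters that Definition 1 applies to each stage separately. Suppose that $X_0=0$ is the center of $\mathcal X$, and require instead that, with probability $1-\delta$, no harmful arm is ever played. Until the learner leaves $X_0$ it sees pure noise, so the law of its first other arm does not depend on $\theta^*$. For almost every $\theta^*$, that arm is almost surely harmful under $\theta^*$ or under $-\theta^*$. The learner therefore leaves with probability at most $2\delta$, and its regret is linear.

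## 4 A Zero-Budget Safe Algorithm

The CEGE algorithm makes a sequence of *attempts*, each based on a guess $\gamma$ of the baseline gap. An attempt consists of *rounds* whose *levels* $k$ double. Each round runs experiments and ends with a test. If a round fails, the guess is halved and a new attempt begins. If all rounds of an attempt pass, the algorithm commits to a greedy arm.

Every experiment occupies a *slot* of $m$ consecutive stages. The experimental arm is played at one uniformly random stage of the slot, and the baseline is played at the others. We fix $\kappa=1/2000$ and $\varepsilon=10^{-7}$. These constants are chosen for ease of proof and are not meant for practical use.

### 4.1 Local Estimator

An attempt has a scale $\gamma>0$ and a width $w\in(0,1]$. It describes arms by pairs $(s,y)$, with $s\in\mathbb R$ and $y\perp\nu$, through

$$x(s,y)=x_0+w^2s\,\nu+w\,y.$$

The width keeps experiments cheap when the baseline is nearly optimal. The advantage of $x(s,y)$ is $\gamma F(s,y)$, where

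$$F(s,y)=sa+\langle y,g\rangle,\qquad a=\frac{w^2\alpha}{\gamma},\qquad g=\frac{w\,\theta_\perp}{\gamma}.$$

We also put $h_w=\min\{1,h/w^2\}$, so that $h_w\ge h$.

A round at level $k\ge1$ has a center $z$, which is a pair as above, and an amplitude $\lambda>0$. Set

$$\rho_k=\min\{1,\sqrt{k/d}\},\qquad n=\Big\lceil\frac{40\,\sigma^2k}{\varepsilon^2\gamma^2\lambda^2}\Big\rceil.$$

To *measure* a pair $\zeta$ a given number of times, run that many experiments at each of $x(z+\lambda\zeta)$ and $x(z-\lambda\zeta)$. The difference of the two average rewards, divided by $2\gamma\lambda$, is an unbiased estimate of $F(\zeta)$. A round makes the following measurements in a fixed order.

1. Draw a uniformly random orthonormal basis $u_1,\dots,u_{d-1}$ of $\nu^\perp$. Measure each $(0,u_i)$ $n$ times. The results are the coordinates of an estimate $\hat g$.
2. Measure $(\rho_k,0)$ $dn$ times, and divide by $\rho_k$ to obtain $\hat a$.
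3. If $\|\hat g\|>2/\rho_k$, the round fails. Otherwise measure $(0,\rho_k\hat g/2)$ $dn$ times, and multiply by $2/\rho_k$ to obtain $Z$.

The statistic $Z$ estimates $\langle\hat g,g\rangle$, which is close to $\|g\|^2$ even when $\hat g$ is mostly noise. It can therefore both certify that $\hat g$ points uphill and bound $\|g\|$ from above. The second use replaces the known constant $S$.

A round that reaches the end of step 3 *passes* if

$$|\hat a|\le2,\qquad Z\le4,\qquad\big(w=1\text{ or }\hat a\ge\tfrac1{10}\big),\qquad\max\{Z,\ h_w\hat a,\ -\hat a\}\ge\tfrac1{20}.\tag{2}$$

It then outputs an *improving direction* $\xi$. This is $(0,\rho_k\hat g/2)$, $(\rho_kh_w,0)$ or $(-\rho_k,0)$, according to which of the three terms attains the maximum.

### 4.2 Safe Exploration

The opening round of an attempt is made safe only by the rarity of its experiments. It uses

$$z=(-\tfrac14,0),\qquad\lambda=\tfrac18,\qquad m=\lceil2/\delta\rceil.\tag{3}$$

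A later round at level $k$ follows a passed round at level $k/2$. Let $\xi$ be the output of that round, and put $\rho=\rho_{k/2}$ and $\beta=\kappa\max\{\sqrt h,\rho\}$. The new round uses

$$z=\beta\xi-(6\kappa\beta\rho,\,0),\qquad\lambda=\kappa\beta,\qquad m=\lceil e^{-k}/\delta\rceil.\tag{4}$$

Thus the center moves along the improving direction, and part of the gain is spent on a step inward that makes room for perturbations. The frequency of experiments rises to about $\min\{1,\delta e^k\}$.

**Lemma 1.** *Every experiment prescribed by (3) or (4) lies in the unit ball and has $|s|\le1/2$ and $\|y\|\le1/2$.*

### 4.3 Safe Greedy Exploitation

With $\ell$ as in (1), define

$$\Psi=\ell\,(d^2+d/\delta),\qquad\gamma_j=2^j\sigma\sqrt{\Psi/T}\quad(j\ge0).$$

Attempt $j$ has scale $\gamma_j$. It opens at level $k_j$, and its last level is the first one that is at least $K_j$, where

$$k_j=\ell+\delta d+j+1,\qquad K_j=k_j+d+\log(1/\delta)+\gamma_j\sqrt T/\sigma.$$

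If the last round passes, its estimates define the greedy arm

$$\hat x=\hat\theta/\|\hat\theta\|,\qquad\hat\theta=\gamma\,(\hat a\,\nu/w^2+\hat g/w),\tag{5}$$

with $\hat x=x_0$ if $\hat\theta=0$.

**Algorithm 1: CEGE Algorithm**

> **Input:** $\mathcal X$, $X_0$, $\sigma$, $\delta$, $T$.
>
> *{Initialization}*
> 1. Run one experiment at each signed coordinate vector $\pm e_i$, in slots of length $\lceil2/\delta\rceil$. Let $\tilde\theta_i$ be half the difference of the two rewards.
> 2. Set $w=1$. Let $J$ be the least $j\ge0$ with $\gamma_j\ge2\|\tilde\theta\|+2\sigma\sqrt{2d\log(2dT)}$.
> 3. **For** $j=J,J-1,\dots,0$, with $\gamma=\gamma_j$:
>    - *{Safe Exploration}* Run a round at level $k=k_j$ using (3), and record its estimate $\hat a$ as $\hat a_{\rm open}$.
>    - **While** the latest round passed and $k<K_j$, double $k$ and run a round using (4).
>    - *{Safe Greedy Exploitation}* **If** the latest round passed, play the arm (5) at all remaining stages.
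>    - **Otherwise**, if $\hat a_{\rm open}\ge1/4$, replace $w$ by $w/\sqrt2$.
> 4. If no attempt succeeded, play the baseline at all remaining stages.

In the analysis we let the algorithm continue beyond stage $T$, so that every round that starts is completed.

## 5 Theoretical Results

We first state that the algorithm is safe, and then bound its regret. Neither result restricts $\theta^*$ or the location of the baseline.

**Theorem 1 (Stagewise Safety Guarantee).** *For every $\theta^*\in\mathbb R^d$, the CEGE algorithm is $\delta$-safe at every stage.*

**Theorem 2 (Upper Bound on Expected Regret).** *Let $T\ge\Psi$ and $L=\log\big(dT(1+\|\theta^*\|_H/\sigma)\big)$. For every $\theta^*\in\mathbb R^d$, the CEGE algorithm satisfies*

$$R_T\ \lesssim\ \sigma d\sqrt T+\min\Big\{\sigma\sqrt{\Psi T},\ \frac{\sigma^2\Psi L}{\Delta}\Big\}+\frac{(\sigma+\|\theta^*\|_H)\,d^{3/2}L^2}{\delta}.$$

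The last term is polylogarithmic in $T$. For a fixed instance with $\Delta>0$, so is the second, and the leading term is the unconstrained rate with a constant that does not depend on $\delta$.

We outline the proof, counting time in units of $\sigma^2/\gamma^2$. About $dk$ experiments of constant amplitude give a direction with slope of order $\sqrt{k/d}$, and this conclusion is wrong with probability $e^{-\Omega(k)}$. A random direction has slope of order $1/\sqrt d$, so it outweighs the improving direction only with probability $e^{-\Omega(k)}$. This justifies the frequencies in (4). The factor $1/\delta$ is therefore paid in full only by the opening round, which takes time about $\ell d/\delta+d^2$. Afterwards, curvature limits the squared amplitude to about $\max\{h,k/d\}$, and about $\ell$ doublings cost $d^2$ each.

## 6 Lower Bounds

In this section the noise is $N(0,\sigma^2)$ and the parameter lies in $\Theta_S=\{\theta^*:\|\theta^*\|_H\le S\}$ for some $S>0$. The bounds hold even if the learner is told $S$ and the exact baseline reward, and has to be safe only on $\Theta_S$. "Large $T$" means $T\ge T_0(d,\delta,S/\sigma)$. As in the unconstrained problem, the hard parameters for constant $\delta$ have norm of order $T^{-1/2}$.

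The first bound uses only the total risk. It applies to a stagewise-safe policy with $V=\sum_{t\le T}\delta_t$.

**Theorem 3 (Cost of Finding an Improvement).** *Suppose that, for every $\theta^*\in\Theta_S$, the expected number of harmful arms among $X_1,\dots,X_T$ is at most $V\le T/4$. Then*

$$\sup_{\Theta_S}R_T\ \ge\ \frac T4\min\Big\{S,\ \sigma\sqrt{\frac{d-1}{32V}}\Big\}.$$

The second bound shows that the factor $\ell$ multiplying $d^2$ is necessary.

**Theorem 4 (Cost of a Shallow Baseline).** *Let $d\ge3$. For large $T$, every policy that is $\delta$-safe at each stage satisfies*

$$\sup_{\Theta_S}R_T\ \ge\ \frac{\sigma(d-2)}{16}\sqrt{T\log\Big(1+\frac1{4(\delta+h)}\Big)}.$$

The third shows that convexity of the arm set is not enough for Theorem 2.

**Theorem 5 (Cones).** *Let $\mathcal X=\{(s,y)\in\mathbb R\times\mathbb R^{d-1}:\|y\|\le s\le1\}$, $X_0=0$ and $\Theta_S=\{\|\theta^*\|\le S\}$. For large $T$, every policy that is $\delta$-safe at each stage satisfies*

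$$\sup_{\Theta_S}R_T\ \ge\ \frac{\sigma(d-1)}{240}\sqrt{T/\delta}.$$

We end with two consequences for ellipsoids. Let $R_T^*$ be the infimum of $\sup_{\Theta_S}R_T$ over policies that are safe at every stage.

**Corollary 1 (Minimax Regret).** *For large $T$,*

$$\sigma\sqrt{(\ell d^2+d/\delta)\,T}\ \lesssim\ R_T^*\ \lesssim\ \sigma\sqrt{\ell\,(d^2+d/\delta)\,T}.$$

*In particular, $R_T^*$ is of order $\sigma(d\sqrt T+\sqrt{dT/\delta})$ if $h$ is bounded below by a positive constant, and of order $\sigma d\sqrt{\ell T}$ if $\delta\ge1/d$.*

**Corollary 2 (Vanishing Risk).** *Fix $d$, $S$ and $\sigma$. If $\delta_t=t^{-p}/4$ with $0\le p<1$, then $R_T^*=\Theta(T^{(1+p)/2})$, and this rate is attained without knowledge of $T$. If $\sum_t\delta_t<\infty$, then $R_T^*=\Theta(T)$.*

## Appendices

We use two standard facts about the unit sphere of $\mathbb R^q$. A coordinate of a uniformly random point on it has proxy $1/q$. It also contains a set $\mathcal N$ of at most $5^q$ points such that $\|v\|\le2\max_{y\in\mathcal N}\langle v,y\rangle$ for all $v\in\mathbb R^q$.

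### A.1 Proof of Lemma 1

We first show that $x(s,y)$ lies in the unit ball whenever

$$\|y\|\le\tfrac12\qquad\text{and}\qquad-\tfrac12\le s\le h_w-\|y\|^2.\tag{6}$$

Its coordinate along $\nu$ is $x_\nu=1-h+w^2s$, which lies in $[-\frac12,\,1-w^2\|y\|^2]$. If $x_\nu\ge0$, then $x_\nu^2\le x_\nu\le1-w^2\|y\|^2$. If $x_\nu<0$, then $x_\nu^2+w^2\|y\|^2\le\frac12$.

Under (3), every experiment has $\|y\|\le\frac18$ and $s\in[-\frac38,-\frac18]$, so (6) holds.

Under (4), we have $\rho_k\le2\rho$, and hence

$$\|y\|\le2\beta,\qquad-\beta-8\kappa\beta\rho\ \le\ s\ \le\ \beta h_w-4\kappa\beta\rho.$$

Since $\beta\le\kappa$, both $|s|$ and $\|y\|$ are at most $\frac12$. If $\rho\ge\sqrt h$, then $4\beta^2=4\kappa\beta\rho$. Otherwise $4\beta^2\le4\kappa^2h_w$. In both cases $s+\|y\|^2\le(\kappa+4\kappa^2)h_w\le h_w$. ∎

### A.2 Proof of Theorem 1

Call a round at level $k$ *accurate* if

$$|\hat a-a|\le\varepsilon,\qquad|\langle\hat g-g,g\rangle|\le\varepsilon\|g\|,\qquad\|\hat g-g\|\le\varepsilon/\rho_k,\qquad|Z-\langle\hat g,g\rangle|\le\varepsilon.$$

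The last condition applies only if $Z$ is computed. In that case accuracy implies

$$\big|Z-\|g\|^2\big|\le\varepsilon(1+\|g\|).\tag{7}$$

The next three lemmas hold for every $\theta$, $\gamma$ and $w$. They are proved in Appendices A.4–A.6.

**Lemma 2 (Accuracy).** *Given the history before it starts, a round at level $k$ is inaccurate with probability at most $e^{-4k}$. Its squared error $\omega^2=|\hat a-a|^2+\|\hat g-g\|^2$ has conditional mean at most $d/k$.*

**Lemma 3 (Certificate).** *If an accurate round at level $k$ passes, then*

$$|a|\le3,\qquad\|g\|\le3,\qquad F(\xi)\ge\rho_k/50,\qquad\Delta\ge\gamma/300,\qquad w^2\|\theta\|\ge\gamma/600.$$

**Lemma 4 (Greedy Arm).** *If an accurate round at level $k\ge d$ passes, then the arm (5) has gap at most $4\cdot10^9\,\gamma\omega^2$ and is not harmful.*

Fix a stage $t$. The start, length and experimental arm of a slot are determined before the position of its experiment is drawn. Therefore

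$$\mathbb P(X_t\text{ is a harmful experiment})=\mathbb E\sum_{\text{slots}}\frac{\mathbf 1\{\text{the slot contains }t\text{ and its arm is harmful}\}}{\text{length of the slot}}.\tag{8}$$

*Initialization and opening rounds.* At most one slot contains $t$, and these slots have length at least $2/\delta$. They contribute at most $\delta/2$ to (8).

*Later rounds.* Fix an attempt $j$ and a level $k=2^ik_j$ with $i\ge1$, and put $\rho=\rho_{k/2}$. Suppose that this round is played and that its predecessor was accurate. By Lemma 3 and (4), every pair $\zeta$ with $|F(\zeta)|\le15\rho$ satisfies

$$F(z\pm\lambda\zeta)\ \ge\ \beta\rho\big(\tfrac1{50}-18\kappa-15\kappa\big)>0.$$

We check the condition $|F(\zeta)|\le15\rho$ for each step of the round.

- In step 2, $|F(\zeta)|\le3\rho_k\le6\rho$.
- In step 3, if the current round is accurate, then $|F(\zeta)|\le\frac12\rho_k(9+3\varepsilon)\le10\rho$.
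- In step 1, the index of the basis vector whose slot contains $t$, if there is one, is determined before the basis is drawn. That vector $u$ is thus uniform on the unit sphere of $\nu^\perp$. If $\rho=1$, then $|\langle u,g\rangle|\le3$ surely. Otherwise $\rho^2=k/(2d)$, and the conditional probability that $|\langle u,g\rangle|>15\rho$ is at most $2e^{-25(d-1)\rho^2/2}\le2e^{-3k}$.

By Lemma 2, stage $t$ lies in a slot of this round with a harmful arm with probability at most $e^{-2k}+e^{-4k}+2e^{-3k}\le4e^{-2k}$. The slots have length at least $e^{-k}/\delta$, so the round contributes at most $4\delta e^{-k}$ to (8). Since $k_j\ge j+2$, all later rounds together contribute at most

$$4\delta\sum_{j\ge0}\sum_{i\ge1}e^{-2^i(j+2)}\le\delta/4.$$

*The greedy arm.* By Lemma 4, the algorithm commits to a harmful arm only if the last round of some attempt is inaccurate. This has probability at most

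$$\sum_{j\ge0}e^{-4K_j}\le\delta\sum_{j\ge0}e^{-4(j+2)}\le\delta/4.$$

The three contributions sum to at most $\delta$. ∎

### A.3 Proof of Theorem 2

Call attempt $j$ *calibrated* if its scale and width satisfy

$$\Delta\le\gamma_j,\qquad|a|\le1,\qquad\big(w=1\text{ or }a\ge\tfrac18\big).$$

Call an attempt *accurate* if all of its rounds are accurate. We need two more lemmas, which are proved in Appendices A.7 and A.8.

**Lemma 5 (Calibration).** *Suppose that attempt $j$ is calibrated.*

1. *If it is accurate and $\Delta>\gamma_j/2$, then all of its rounds pass.*
2. *If it is accurate and fails, $j\ge1$, and $\Delta\le\gamma_{j-1}$, then attempt $j-1$ is calibrated.*
3. *Whatever is observed, every arm played from the start of attempt $j$ onward has gap at most $240\gamma_j$.*

**Lemma 6 (Duration).** *The opening round of attempt $j$ lasts $\lesssim(1+j)\sigma^2\Psi/\gamma_j^2+d/\delta$ stages. The number of stages in the whole attempt is*

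$$\lesssim\ \frac{(1+j)\sigma^2\Psi}{\gamma_j^2}+\frac{\sigma d\sqrt T}{\gamma_j}+\frac d\delta\log\frac{2K_j}{k_j}.$$

*The regret of the initialization.* Every gap is at most $2\|\theta\|$, so the initialization costs $\lesssim\|\theta\|d/\delta$. Let $\mathcal E$ be the event that $\|\tilde\theta-\theta\|\le\sigma\sqrt{2d\log(2dT)}$. A union bound over coordinates gives $\mathbb P(\mathcal E^c)\le1/T$, so $\mathcal E^c$ contributes at most $2\|\theta\|$ to $R_T$.

From now on we work on $\mathcal E$. Then $\gamma_J\ge2\|\theta\|\ge\Delta$, so attempt $J$ is calibrated. Since $T\ge\Psi$, we have $\gamma_0\le\sigma$ and $1/\delta\le T$. It follows that

$$\gamma_J\lesssim(\sigma+\|\theta\|)\sqrt{dL}\qquad\text{and}\qquad\log(2K_j/k_j)\lesssim L\quad\text{for }j\le J.$$

Let $j_*$ be the least $j\ge0$ with $\gamma_j\ge\Delta$. By parts 1 and 2 of Lemma 5, every attempt that is preceded only by accurate attempts is calibrated and has index $j\ge j_*$. Put

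$$B=\sigma\sqrt{\Psi T}=\gamma_0T=\sigma^2\Psi/\gamma_0.$$

*The regret from the first inaccurate attempt onward.* By Lemma 2, attempt $j$ is played and inaccurate with probability at most $2e^{-4k_j}\le8^{-j}$. By part 3 of Lemma 5, this part of the expected regret is at most

$$\sum_{j\ge j_*}8^{-j}\cdot240\gamma_jT\ \lesssim\ 2^{-j_*}B.$$

*The regret of the preceding attempts.* These are all the attempts if none is inaccurate. They are accurate and calibrated. By Lemma 3, such an attempt passes its opening round only if $\Delta\le\gamma_j\le300\Delta$. This holds for a deterministic set $\mathcal J$ of at most nine indices. Multiplying the durations in Lemma 6 by $240\gamma_j$ and summing gives regret

$$\lesssim\ \sum_{j\ge j_*}(1+j)2^{-j}B+\sigma d\sqrt T+\frac{dL}\delta\sum_{j\le J}\gamma_j\ \lesssim\ (1+j_*)2^{-j_*}B+\sigma d\sqrt T+\frac{dL\gamma_J}\delta.$$

*The regret after the last attempt, when all attempts are accurate.* If the algorithm commits, it does so at an index in $\mathcal J$. By Lemmas 2 and 4, the expected cost is

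$$\lesssim\ T\sum_{j\in\mathcal J}\frac{\gamma_jd}{K_j}\ \lesssim\ \sigma d\sqrt T.$$

If it does not commit, then $j_*=0$, and playing the baseline costs at most $\gamma_0T=B$.

Adding these terms gives

$$R_T\ \lesssim\ \sigma d\sqrt T+(1+j_*)2^{-j_*}B+(\sigma+\|\theta\|)\,d^{3/2}L^2/\delta.$$

The middle term is at most $B$. Since $2^{-j_*}\le\gamma_0/\Delta$ and $1+j_*\lesssim L$, it is also $\lesssim\sigma^2\Psi L/\Delta$. ∎

### A.4 Proof of Lemma 2

Condition also on the basis and on the positions of the experiments in their slots. Put $\tau^2=\varepsilon^2/(80k)$. A measurement repeated $n$ times has an error with proxy $\sigma^2/(2n\gamma^2\lambda^2)\le\tau^2$. Distinct measurements use distinct noise variables, so $\langle\hat g-g,y\rangle$ has proxy $\tau^2\|y\|^2$ for each fixed $y$.

We have $d\rho_k^2\ge1$. Hence $\hat a-a$ has proxy $\tau^2$, and, given steps 1 and 2, $Z-\langle\hat g,g\rangle$ has proxy $4\tau^2$. The first, second and fourth accuracy conditions therefore fail with probability at most $2e^{-10k}$ each.

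By a union bound over $\mathcal N$, the third fails with probability at most

$$5^d\exp\Big(-\frac{\varepsilon^2}{8\rho_k^2\tau^2}\Big)=5^de^{-10\max\{k,d\}}\le e^{-8k}.$$

For $k\ge1$ the total is at most $e^{-4k}$. Finally, $\mathbb E\,\omega^2\le d\tau^2\le d/k$. ∎

### A.5 Proof of Lemma 3

The bounds $|a|\le3$ and $\|g\|\le3$ follow from accuracy, (2) and (7). For each of the three choices of $\xi$, accuracy gives $F(\xi)\ge\frac12\rho_k(\frac1{20}-\varepsilon)\ge\rho_k/50$.

Next, (2) and (7) give $\max\{\|g\|^2,h_wa,-a\}\ge\frac1{20}-4\varepsilon\ge\frac1{25}$. In each case we exhibit a pair that satisfies (6) and has $F\ge\frac1{300}$.

- If $h_wa\ge\frac1{25}$, take $(h_w,0)$.
- If $-a\ge\frac1{25}$, take $(-\frac12,0)$.
- If $\|g\|^2\ge\frac1{25}$, take $y=g/6$ and $s=-\|y\|^2$. Then $F\ge\|g\|^2(\frac16-\frac3{36})\ge\frac1{300}$.

No arm has advantage above $\Delta$, so $\Delta\ge\gamma/300$.

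If $w=1$, then $w^2\|\theta\|\ge\Delta/2\ge\gamma/600$. Otherwise $w^2\|\theta\|\ge\gamma a\ge\gamma(\frac1{10}-\varepsilon)$. ∎

### A.6 Proof of Lemma 4

Here $\rho_k=1$, so $\omega^2\le2\varepsilon^2$. Put $E=\hat\theta-\theta=\gamma(\hat a-a)\nu/w^2+\gamma(\hat g-g)/w$. By Lemma 3,

$$\|E\|\le\gamma\omega/w^2\le600\,\omega\|\theta\|\le\|\theta\|/2.$$

The component of $\nu$ orthogonal to $\theta$ has norm $\|\theta_\perp\|/\|\theta\|\le3\gamma/(w\|\theta\|)$. The component $E'$ of $E$ orthogonal to $\theta$ thus satisfies

$$\|E'\|\le\frac{\gamma\omega}w\Big(\frac{3\gamma}{w^2\|\theta\|}+1\Big)\le1801\,\frac{\gamma\omega}w.$$

The angle $\psi$ between $\hat\theta$ and $\theta$ is acute, with $\tan\psi\le2\|E'\|/\|\theta\|$. The gap of $\hat x$ is therefore

$$\|\theta\|(1-\cos\psi)\le\frac{2\|E'\|^2}{\|\theta\|}\le2\cdot1801^2\cdot600\,\gamma\omega^2\le4\cdot10^9\,\gamma\omega^2.$$

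This is at most $8\cdot10^{-5}\gamma$, which is less than $\gamma/300\le\Delta$. So $\hat x$ is not harmful. ∎

### A.7 Proof of Lemma 5

Write $\gamma=\gamma_j$ and $D=\|\theta\|-|\alpha|$. Then $\|\theta_\perp\|^2=D(D+2|\alpha|)$, and

$$\Delta=D+\max\{h\alpha,\ -(2-h)\alpha\},\qquad\|g\|^2=\frac D\gamma\Big(\frac{w^2D}\gamma+2|a|\Big).\tag{9}$$

Since $D\le\Delta\le\gamma$, calibration gives $\|g\|^2\le3$. Note also that $\Delta\ge\|\theta\|$ when $\alpha\le0$.

*Part 1.* By (9), one of the following cases holds.

- $D\ge\gamma/4$. Then $\|g\|^2\ge\frac14(\frac{w^2}4+2|a|)\ge\frac1{16}$.
- $h\alpha\ge\gamma/4$. Then $a\ge\frac18$ whether or not $w=1$, so $h_wa=\min\{a,h\alpha/\gamma\}\ge\frac18$.
- $-2\alpha\ge\gamma/4$. Then $a<0$, which forces $w=1$, so $-a\ge\frac18$.

Thus $\max\{\|g\|^2,h_wa,-a\}\ge\frac1{16}$. In an accurate round, $\|\hat g\|\le\sqrt3+\varepsilon/\rho_k\le2/\rho_k$, so $Z$ is computed. Moreover $|\hat a-a|\le\varepsilon$ and $|Z-\|g\|^2|\le3\varepsilon$. All the conditions in (2) follow.

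*Part 2.* Let $a'$ be the value of $a$ in attempt $j-1$. If $w^2$ is halved, then $a'=a\in[\frac14-\varepsilon,1]$, as required.

Otherwise $a'=2a\le\frac12+2\varepsilon$. If $a'<0$, then $|a'|\le|\alpha|/\gamma_{j-1}\le\Delta/\gamma_{j-1}\le1$. If $w<1$, then $a'\ge a\ge\frac18$.

*Part 3.* Let $w$ be the width of attempt $j$. Later widths are no larger. By Lemma 1, every experiment from now on has advantage at least $-\frac12(w^2|\alpha|+w\|\theta_\perp\|)\ge-2\gamma$, and so has gap at most $3\gamma$. The baseline has gap at most $\gamma$.

Suppose that the algorithm commits in an attempt of width $w'\le w$. If $w'=1$, then $w=1$ and $\|\theta\|\le2\gamma$, so every gap is at most $4\gamma$.

Otherwise the test of the last round ensures $\hat a\ge\frac1{10}$ and $\|\hat g\|\le2$. By (5), the angle $\psi$ between $\hat x$ and $\nu$ is then at most $20w$. Since $\|\theta\|-\alpha\le2\Delta$, the gap of $\hat x$ is at most

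$$(\|\theta\|-\alpha)+|\alpha|\psi^2/2+\|\theta_\perp\|\psi\ \le\ 2\gamma+200\gamma+20\sqrt3\,\gamma\ \le\ 240\gamma.\qquad∎$$

### A.8 Proof of Lemma 6

A round lasts at most $6dnm$ stages. Rounding $n$ up adds $\lesssim d/\delta$ stages per round, and there are $\lesssim\log(2K_j/k_j)$ rounds. Apart from rounding, a round lasts $\lesssim(\sigma^2/\gamma_j^2)\,dkm/\lambda^2$ stages. It remains to sum $dkm/\lambda^2$ over the rounds.

For the opening round, this quantity is $\lesssim dk_j/\delta\lesssim(1+j)\Psi$.

For a later round, $m\le1+e^{-k}/\delta$ and $\lambda^2=\kappa^4\mu_k$, where

$$\mu_k=\max\big\{h,\ \min\{1,k/(2d)\}\big\}.$$

Because $k/2\ge k_j\ge\max\{1,\delta d\}$, we have $\mu_k\ge\max\{h,\delta,1/d\}=e^{1-\ell}$. Because $k\ge2\ell$ and the levels double,

$$\sum_k\frac{dk\,e^{-k}}{\delta\mu_k}\le\frac d\delta\sum_kke^{-k/2}\lesssim\frac d\delta.$$

To bound $\sum_kdk/\mu_k$, split the levels into three groups.

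- Levels $k\le2de^{1-\ell}$ contribute at most $de^{\ell-1}\sum k\lesssim d^2$.
- There are $\lesssim\ell$ levels with $2de^{1-\ell}<k\le2d$, and each contributes at most $2d^2$.
- Levels $k>2d$ have $\mu_k=1$ and $k<2K_j$. They contribute $\lesssim dK_j\lesssim(1+j)\Psi+d\gamma_j\sqrt T/\sigma$.

Multiplying the total by $\sigma^2/\gamma_j^2$ proves the lemma. ∎

### A.9 Proof of Theorem 3

In unit-ball coordinates, the expected reward of $x$ is $\langle c+x,\theta\rangle$, where $c=H^{-1/2}\bar x$. Let $W$ be a subspace of dimension $d-1$ orthogonal to $c+x_0$. For every $\theta\in W$ the baseline reward is zero, and $Y_t=\langle y_t,\theta\rangle+\eta_t$, where $y_t$ is the projection of $x_t-x_0$ onto $W$. Note that $\|y_t\|\le2$. By the chain rule, the laws of the first $T$ stages satisfy

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)=\frac1{2\sigma^2}\,\mathbb E_0\sum_{t\le T}\langle y_t,\theta\rangle^2.\tag{10}$$

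Fix $v\in W$. Apply the hypothesis to $\theta=\pm uv$ and let $u\downarrow0$. By (10) and Pinsker's inequality, both laws converge to $\mathbb P_0$ in total variation. Hence

$$\sum_{t\le T}\mathbb P_0(\langle y_t,v\rangle\ne0)\le2V.$$

Averaging over a standard Gaussian $v\in W$ gives $\sum_t\mathbb P_0(y_t\ne0)\le2V$, and so $\mathbb E_0\sum_t\|y_t\|^2\le8V$.

Some vector $v$ in an orthonormal basis of $W$ therefore has $\mathbb E_0\sum_t\langle y_t,v\rangle^2\le8V/(d-1)$. Choose its sign so that $\langle v,\nu\rangle\le0$. Let $\theta=rv$, where $r$ is the minimum in the statement of the theorem. Then $\Delta\ge r$.

By (10), the divergence is at most $\frac18$, so the total variation distance is at most $\frac14$. Under $\theta$, the expected number of stages with $y_t\ne0$ is thus at most $2V+T/4\le3T/4$. Every other stage has gap $\Delta$, so $R_T\ge rT/4$. ∎

### A.10 Proof of Theorem 4

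We use a Gaussian prior, as Rusmevichientong and Tsitsiklis (2010) do in the unconstrained problem. Let $q=d-2$, and let $W$ be a $q$-dimensional subspace orthogonal to $\nu$ and to $c=H^{-1/2}\bar x$. Put

$$r=\frac{q\sigma}2\sqrt{\frac1T\log\Big(1+\frac1{4(\delta+h)}\Big)},\qquad\theta=r\nu+G,\qquad G\sim N\big(0,\tfrac{r^2}qI_W\big).$$

All of these parameters have the same baseline reward. Since $\mathbb E\|\theta\|^2=2r^2$, we have $\mathbb P(\|\theta\|>S)\le\delta$ for large $T$. Under the prior, each arm played is therefore harmful with probability at most $2\delta$.

Let $y_t$ be the projection of $x_t$ onto $W$. Given the learner's randomization and the first $t$ observations, $G$ is Gaussian with some mean $M_t$ and covariance $\Sigma_t\preceq(r^2/q)I_W$. The process $M_t$ is a martingale with $M_0=0$, and the Gaussian update formula gives

$$\mathbb E\big[\|M_t-M_{t-1}\|^2\mid\text{past}\big]=\frac{\|\Sigma_{t-1}y_t\|^2}{\sigma^2+y_t^\top\Sigma_{t-1}y_t}\le\frac{r^4}{q^2\sigma^2}\|y_t\|^2.\tag{11}$$

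Since $\langle x_t,\nu\rangle\le1-\|y_t\|^2/2$, the advantage of $x_t$ has conditional mean

$$A_t\le r\big(h-\tfrac12\|y_t\|^2\big)+\|y_t\|\|M_{t-1}\|\le r\big(h-\tfrac14\|y_t\|^2\big)+\|M_{t-1}\|^2/r.\tag{12}$$

The advantage is conditionally Gaussian. When $A_t<0$, it is negative with conditional probability at least $\frac12$. It follows that $\mathbb P(A_t<0)\le4\delta$.

Put $Q_t=\mathbb E\|M_t\|^2/r^2$. Using (12) on $\{A_t\ge0\}$ and $\|y_t\|\le1$ elsewhere, we get

$$\mathbb E\|y_t\|^2\le4(\delta+h+Q_{t-1}).$$

Combining this with (11) and iterating gives

$$\delta+h+Q_t\le(\delta+h)\exp\Big(\frac{4r^2t}{q^2\sigma^2}\Big).$$

By the choice of $r$, we have $Q_t\le\frac14$ for all $t\le T$. Maximizing the first bound in (12) over $\|y_t\|$ now yields $\mathbb EA_t\le r(h+Q_{t-1}/2)\le r(h+\frac18)$.

On the other hand, comparing $\|G\|$ with the sum of the absolute values of its coordinates gives $\mathbb E\|G\|\ge r\sqrt{2/\pi}$. By Jensen's inequality,

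$$\mathbb E\Delta\ge r\sqrt{1+2/\pi}-(1-h)r\ge r(h+0.27).$$

The regret averaged over the prior is thus at least $0.145\,rT$. Parameters outside $\Theta_S$ contribute at most $2T\,\mathbb E\|\theta\|^2/S=4r^2T/S$, which is below $0.02\,rT$ for large $T$. Some parameter in $\Theta_S$ therefore has $R_T\ge rT/8$. ∎

### A.11 Proof of Theorem 5

Let $q=d-1$ and $r=q\sigma/(40\sqrt{\delta T})$, and take $\theta^*=(-r/2,G)$ with $G\sim N(0,(r^2/q)I)$. Write $X_t=(s_t,y_t)$. As in Appendix A.10, inequality (11) holds, and for large $T$ each arm played is harmful with prior probability at most $2\delta$.

Let $\tau$ be the first $t$ with $\|M_t\|\ge r/2$. If $t\le\tau$, every nonzero arm has conditional mean advantage at most $s_t(\|M_{t-1}\|-r/2)<0$. Hence $\mathbb P(t\le\tau,\ X_t\ne0)\le4\delta$. Applying (11) to the stopped martingale, we get

$$\mathbb P(\tau\le T)\le\frac4{r^2}\,\mathbb E\|M_{T\wedge\tau}\|^2\le\frac{16\,\delta Tr^2}{q^2\sigma^2}=\frac1{100}.$$

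By the Cauchy–Schwarz inequality, the expected advantage at any stage $t\le T$ is at most $\mathbb E[\|G\|\mathbf 1\{\tau<t\}]\le r/10$. Meanwhile $\mathbb E\Delta\ge\mathbb E\|G\|-r/2\ge0.29\,r$.

The regret averaged over the prior is therefore at least $0.19\,rT$. Parameters outside $\Theta_S$ contribute $\lesssim r^2T/S$. For large $T$, some parameter in $\Theta_S$ has $R_T\ge rT/6$. ∎

### A.12 Proofs of Corollaries 1 and 2

The upper bound in Corollary 1 is Theorem 2. For the lower bound, Theorem 3 with $V=\delta T$ gives $R_T^*\gtrsim\sigma\sqrt{dT/\delta}$. This suffices when $d=2$, since then $\ell\le2$. For $d\ge3$, we have $\delta+h\le2e^{1-\ell}$, so Theorem 4 gives $R_T^*\gtrsim\sigma d\sqrt{\ell T}$.

For the upper bound in Corollary 2, restart the algorithm on each block $[2^i,2^{i+1})$, with horizon $2^i$ and risk $2^{-p(i+1)}/4$. The corresponding value of $\Psi$ is $O(2^{pi})$, so it exceeds $2^i$ for only finitely many blocks. On those blocks, play the baseline. This policy is safe by Theorem 1. By Theorem 2, block $i$ costs $O(2^{(1+p)i/2}+2^{pi}i^2)$, uniformly on $\Theta_S$. Summing over blocks gives $O(T^{(1+p)/2})$.

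The lower bounds follow from Theorem 3, with $V=O(T^{1-p})$ in the first case and $V=O(1)$ in the second. In the second case, always playing the baseline gives the matching upper bound $2ST$. ∎
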